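\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\emphd}[1]{\textbf{\textsf{#1}}}

\title[The existence theorem for measurable submodular flows]
{A Short Proof of the Existence Theorem for Measurable Submodular Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yu, Zhang and Zhou showed that a cut condition decides whether a standard Borel
space carries a submodular flow between two given capacity measures. We prove
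their theorem directly, by compactness and one perturbation along a most violated
cut. The argument uses no separation theorem and no earlier theorem on flows,
finite or measurable. It applies to every real-valued submodular function on every
measurable space. We also give a short proof of their optimality theorem.
\end{abstract}

\maketitle

\section{Introduction}

Hoffman's Circulation Theorem \cite{Hof60} says that an overloaded cut is the only
obstruction to a circulation between given capacities in a finite digraph. Edmonds
and Giles \cite{EG77} replaced the conservation law by a submodular upper bound on
the net outflow of each vertex set. For these \emph{submodular flows}, too, a single
cut certifies infeasibility; see Frank \cite{Fra84} and the books
\cite{Fra11,Fuj05}.

Several such results survive when flows are set functions on an infinite space.
Neumann \cite{Neu84} extended Gale's feasibility theorem to biadditive set
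functions, and Lov\'asz \cite{Lov21} proved Hoffman's theorem for measures on the
square of a standard Borel space $(J,\B)$. In response to
\cite[Problem~10.6]{Lov23}, Yu, Zhang and Zhou \cite[Theorem~3.6]{YZZ26} obtained
the submodular version. Suppose that $\alpha\le\beta$ are finite signed measures on
$J\times J$, and that $\varphi\colon\B\to\R$ is submodular, bounded, continuous, and
zero at $\emptyset$ and $J$. Their theorem states that some signed measure $\mu$
satisfies
\[
 \alpha\le\mu\le\beta
 \qquad\text{and}\qquad
 \mu(X\times X^c)-\mu(X^c\times X)\le\varphi(X)\quad(X\in\B)
\]
exactly when
\begin{equation}\label{eq:cut}
 \alpha(X\times X^c)-\beta(X^c\times X)\le\varphi(X)\qquad(X\in\B).
\end{equation}

Their proof, the only earlier one we know, has three stages. The sandwich theorem
for submodular functions on set algebras \cite[Theorem~5.1]{Lov23} supplies a
finitely additive candidate for the net outflow. A continuity argument shows that
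the candidate is countably additive. The measurable circulation theorem
\cite[Theorem~4.4]{Lov21}, which rests on Hahn--Banach separation in a space of
measures, then realizes it by a flow.

Our main contribution is a proof (Theorem~\ref{thm:existence}) that needs none of
these stages. By compactness, only finitely many sets $X$ have to be considered at
a time. Take a flow whose largest violation on these sets is least. One of the most
violated sets contains all the others. Moving the flow across its cut towards the
capacities improves this set and harms none of its subsets, which leads to a
contradiction. The only result quoted is Tychonoff's theorem. In particular, we do
not invoke the finite theorem, which is proved at the same time. We also avoid the
usual tools for the finite case: augmenting paths, induction on the edges, and
submodularity of the cut function. The space need not be standard Borel, and
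$\varphi$ need not be bounded, continuous or normalized.

The same compactness step shortens the proof of the optimality theorem
\cite[Theorem~3.10]{YZZ26}. In Theorem~\ref{thm:optimality} we obtain it from
finite-dimensional separation and Edmonds' greedy algorithm \cite{Edm70}. The
results of \cite{YZZ26} on extreme flows are not treated here.

The individual ingredients are classical. A sequential form of our compactness
lemma is \cite[Lemma~3.1]{Lov21}. The lattice property of the minimizers of a
submodular function is standard \cite{Fuj05}. Averaging optimal flows to remove
unnecessary tight constraints goes back at least to Ford and Fulkerson
\cite{FF56}. We have not seen these ideas combined as below, although for finite
digraphs the combination may be folklore.

Section~\ref{sec:prelim} fixes the notation and records two elementary lemmas.
Section~\ref{sec:existence} proves the existence theorem, and
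Section~\ref{sec:optimality} deals with costs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Measurable flows}

Throughout, $(J,\B)$ is an arbitrary measurable space and $\B^2$ is the product
$\sigma$-algebra on $J\times J$. Our terminology follows \cite{Lov21,YZZ26}.

\begin{defi}[Flows and boundaries]
A \emphd{flow} is a finite signed measure $\mu$ on $\B^2$. Its \emphd{boundary} is
the signed measure on $\B$ given by
\[
 \partial\mu(X):=\mu(X\times J)-\mu(J\times X)
 =\mu(X\times X^c)-\mu(X^c\times X).
\]
We write $\mu|_U$ for the flow $V\mapsto\mu(U\cap V)$, and $\mu(v)$ for the
integral of a bounded measurable function $v$. Inequalities between set functions
are meant setwise.
\end{defi}

Fix two flows $\alpha\le\beta$ and put
\[
 K:=\{\mu:\mu\text{ is a flow and }\alpha\le\mu\le\beta\}.
\]
This set is convex and contains $\alpha$. We give it the topology of setwise
convergence.

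\begin{lem}\label{lem:compact}
The set $K$ is compact.
\end{lem}

\begin{proof}
The product $\prod_{U\in\B^2}[\alpha(U),\beta(U)]$ is compact by Tychonoff's
theorem, and its finitely additive members form a closed subset. Each such member
$\mu$ is countably additive: if $U_n\downarrow\emptyset$, then
$\alpha(U_n)\le\mu(U_n)\le\beta(U_n)$ forces $\mu(U_n)\to0$. So this closed subset
is $K$.
\end{proof}

\subsection{Submodular set functions}

\begin{defi}
A real-valued function $\varphi$ on an algebra of sets is \emphd{submodular} if
\[
 \varphi(X\cup Y)+\varphi(X\cap Y)\le\varphi(X)+\varphi(Y)
\]
for all $X,Y$ in the algebra, and \emphd{supermodular} if $-\varphi$ is submodular.
\end{defi}

Submodularity enters the existence proof only through the following fact.

\begin{lem}\label{lem:union}
If $e$ is supermodular on a finite algebra of sets, then the union of all
maximizers of $e$ is a maximizer.
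\end{lem}

\begin{proof}
If $X$ and $Y$ attain the maximum $m$, then $e(X\cup Y)\ge 2m-e(X\cap Y)\ge m$.
\end{proof}

\section{Existence and optimality of submodular flows}

Fix a submodular function $\varphi\colon\B\to\R$.

\begin{defi}[Violation and feasibility]
The \emphd{violation} of $\mu\in K$ is the set function
\[
 e_\mu:=\partial\mu-\varphi.
\]
If $e_\mu\le0$ on $\B$, then $\mu$ is a \emphd{feasible submodular flow}. The set
of these flows is denoted by $\F_\varphi$.
\end{defi}

Since $\partial\mu$ is additive, $e_\mu$ is supermodular. For fixed $X$, the map
$\mu\mapsto e_\mu(X)$ is affine and continuous on $K$.

\subsection{The existence theorem}\label{sec:existence}

The key observation is that any one constraint can be repaired at no cost to the
constraints for its subsets.

\begin{lem}\label{lem:repair}
Assume \eqref{eq:cut}. For every $\mu\in K$ and $A\in\B$ there is $\nu\in K$ such
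that $e_\nu(A)\le0$, and $e_\nu(X)\le e_\mu(X)$ for all measurable $X\subseteq A$.
\end{lem}

\begin{proof}
Let $\nu$ agree with $\alpha$ on $A\times A^c$, with $\beta$ on $A^c\times A$, and
with $\mu$ elsewhere. Then $\nu\in K$, and $e_\nu(A)\le0$ is condition
\eqref{eq:cut} for $A$. For measurable $X\subseteq A$,
\[
 e_\nu(X)-e_\mu(X)=(\alpha-\mu)(X\times A^c)-(\beta-\mu)(A^c\times X)\le0.
 \qedhere
\]
\end{proof}

\begin{thm}[Existence Theorem]\label{thm:existence}
Let $(J,\B)$ be a measurable space, let $\alpha\le\beta$ be finite signed measures
on $\B^2$, and let $\varphi\colon\B\to\R$ be submodular. Then a feasible submodular
flow exists if and only if \eqref{eq:cut} holds.
\end{thm}

\begin{proof}
\emph{Necessity.} If $\mu\in\F_\varphi$, then
$\alpha(X\times X^c)-\beta(X^c\times X)\le\partial\mu(X)\le\varphi(X)$.

\emph{Sufficiency.} Each constraint $e_\mu(X)\le0$ defines a closed subset of $K$,
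and finitely many sets generate a finite algebra. By Lemma~\ref{lem:compact}, it
therefore suffices to show that for every finite subalgebra $\A\subseteq\B$,
\[
 m:=\min_{\mu\in K}\,\max_{X\in\A}e_\mu(X)\le0.
\]
The minimum is attained, again by compactness. Suppose that $m>0$. Among the
minimizers, choose $\mu$ so that
\[
 \T:=\{X\in\A:e_\mu(X)=m\}
\]
has as few members as possible. By Lemma~\ref{lem:union}, the set $A:=\bigcup\T$
belongs to $\T$. Take $\nu$ from Lemma~\ref{lem:repair} for $\mu$ and $A$, and let
$\mu':=(1-t)\mu+t\nu\in K$ with $0<t<1$. Since $e_{\mu'}=(1-t)e_\mu+te_\nu$, we have
\begin{itemize}
 \item $e_{\mu'}(A)\le(1-t)m<m$;
 \item $e_{\mu'}(X)\le m$ for $X\in\T$, because these sets lie in $A$;
 \item $e_{\mu'}(X)<m$ for the finitely many $X\in\A\setminus\T$ once $t$ is small,
       because $e_\mu(X)<m$.
\end{itemize}
Thus $\mu'$ is also a minimizer, and fewer sets of $\A$ have violation $m$. This
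contradicts the choice of $\mu$.
\end{proof}

For finite $J$ this is the feasibility theorem for discrete submodular flows. The
circulation theorem \cite[Theorem~4.4]{Lov21}, an input to the earlier proof, now
follows as the case $\gamma=0$ of the next statement.

\begin{coro}[Prescribed boundary]
Let $\gamma\colon\B\to\R$ be finitely additive with $\gamma(J)=0$. Some $\mu\in K$
has $\partial\mu=\gamma$ if and only if
$\alpha(X\times X^c)-\beta(X^c\times X)\le\gamma(X)$ for all $X\in\B$.
\end{coro}

\begin{proof}
Apply Theorem~\ref{thm:existence} with $\varphi=\gamma$. Both $\partial\mu$ and
$\gamma$ change sign under complementation, so $\partial\mu\le\gamma$ is equivalent
to $\partial\mu=\gamma$.
\end{proof}

\subsection{The optimality theorem}\label{sec:optimality}

From now on, assume $\varphi(\emptyset)=\varphi(J)=0$. For a bounded measurable
$f\colon J\to\R$, the associated \emphd{potential} and \emphd{Choquet integral} are
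\[
 F(x,y):=f(x)-f(y),\qquad
 \hat\varphi(f):=\int_{\R}\varphi(\{f\ge t\})\dt.
\]
The integrand vanishes outside a bounded interval. If $f$ is simple, the integrand
is a step function, so the integral exists. It exists for every bounded measurable
$f$ if $\varphi$ is bounded and \emphd{continuous}, meaning that
$\varphi(X_n)\to\varphi(X)$ whenever $\one_{X_n}\to\one_X$ pointwise. Indeed, the
integrand is then bounded and left-continuous. Adding a constant to $f$ changes
neither $F$ nor $\hat\varphi(f)$.

We need one well-known inequality \cite{Edm70,Lov83}, and include its usual greedy
proof.

\begin{lem}\label{lem:greedy}
Let $\A\subseteq\B$ be a finite subalgebra and let $f=\sum_{X\in\A}y_X\one_X$ with
all $y_X\ge0$. Then $\hat\varphi(f)\le\sum_{X\in\A}y_X\varphi(X)$.
\end{lem}

\begin{proof}
List the atoms $P_1,\dots,P_n$ of $\A$ so that the values of $f$ on them satisfy
$f_1\ge\dots\ge f_n$. Put $S_0:=\emptyset$, $S_i:=P_1\cup\dots\cup P_i$ and
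$b_i:=\varphi(S_i)-\varphi(S_{i-1})$. Let $X\in\A$. If $P_i\subseteq X$, then
submodularity for $X\cap S_i$ and $S_{i-1}$ gives
\[
 b_i\le\varphi(X\cap S_i)-\varphi(X\cap S_{i-1}).
\]
For all other $i$ the right side is zero. Summing over $i$, we get
$\sum_{P_i\subseteq X}b_i\le\varphi(X)$. Hence
\[
 \hat\varphi(f)=\sum_{i<n}(f_i-f_{i+1})\varphi(S_i)=\sum_{i}f_ib_i
 =\sum_{X\in\A}y_X\sum_{P_i\subseteq X}b_i\le\sum_{X\in\A}y_X\varphi(X).
 \qedhere
\]
\end{proof}

Write $g^+:=\max(g,0)$ and $g^-:=\max(-g,0)$.

\begin{thm}[Optimality Theorem]\label{thm:optimality}
Suppose that $\F_\varphi\ne\emptyset$, and let $v\colon J\times J\to\R$ be bounded
and measurable. Then the costs $\mu(v)$ of the flows $\mu\in\F_\varphi$ form a
compact interval with endpoints
\begin{align}
 \min_{\mu\in\F_\varphi}\mu(v)
 &=\sup_f\bigl[\alpha((F+v)^+)-\beta((F+v)^-)-\hat\varphi(f)\bigr],
 \label{eq:min}\\
 \max_{\mu\in\F_\varphi}\mu(v)
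 &=\inf_f\bigl[\beta((F+v)^+)-\alpha((F+v)^-)+\hat\varphi(-f)\bigr].
 \label{eq:max}
\end{align}
Here $f$ ranges over the nonnegative measurable simple functions on $J$. If
$\varphi$ is bounded and continuous, $f$ may instead range over all nonnegative
bounded measurable functions. In particular, $c$ is the cost of a feasible
submodular flow if and only if, for every $f$, it is at least the bracket in
\eqref{eq:min} and at most the bracket in \eqref{eq:max}.
\end{thm}

\begin{proof}
The map $\mu\mapsto\mu(v)$ is continuous on $K$, because $v$ is a uniform limit of
simple functions and $|\mu|\le|\alpha|+|\beta|$ for $\mu\in K$. As $\F_\varphi$ is
compact and convex, the costs form a compact interval. Formula \eqref{eq:max}
follows from \eqref{eq:min} on replacing $v$ by $-v$ and $f$ by $\sup f-f$. It
remains to prove \eqref{eq:min}.

For bounded measurable $g$, the minimum of $\mu(g)$ over $K$ is
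$\alpha(g^+)-\beta(g^-)$, attained at $\alpha|_{\{g\ge0\}}+\beta|_{\{g<0\}}$. So the
bracket in \eqref{eq:min} equals
\[
 D(f):=\min_{\mu\in K}\bigl[\mu(v)+\mu(F)-\hat\varphi(f)\bigr].
\]
If $\mu\in\F_\varphi$, then
$\mu(F)=\int_\R\partial\mu(\{f\ge t\})\dt\le\hat\varphi(f)$ by Fubini's theorem.
Hence $D(f)\le\mu(v)$ for every $f$ in either class.

Conversely, let $c<\min_{\mu\in\F_\varphi}\mu(v)$. By Lemma~\ref{lem:compact}, there
is a finite subalgebra $\A\subseteq\B$ such that no $\mu\in K$ satisfies both
$\mu(v)\le c$ and $e_\mu\le0$ on $\A$. In other words, the compact convex set
\[
 \bigl\{\bigl(\mu(v)-c,\,(e_\mu(X))_{X\in\A}\bigr):\mu\in K\bigr\}
 \subseteq\R\times\R^{\A}
\]
misses the closed nonpositive orthant. Separating the two strictly by a hyperplane,
we obtain $s\ge0$ and $y_X\ge0$ with
\[
 s(\mu(v)-c)+\sum_{X\in\A}y_Xe_\mu(X)>0\qquad(\mu\in K).
\]
Taking $\mu\in\F_\varphi$ shows that $s\ne0$, so we may scale to $s=1$. Put
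$f:=\sum_{X\in\A}y_X\one_X$, a nonnegative simple function. Then
$\mu(F)=\sum_{X\in\A}y_X\partial\mu(X)$, and Lemma~\ref{lem:greedy} gives
\[
 c<\mu(v)+\mu(F)-\sum_{X\in\A}y_X\varphi(X)\le\mu(v)+\mu(F)-\hat\varphi(f)
 \qquad(\mu\in K).
\]
Thus $D(f)>c$, which proves \eqref{eq:min}.
\end{proof}

\end{document}
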